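# Sharp Limits on the Gain and Loss from the Multimodality Constraint in Least Squares Tomographic Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byeon, Ryu, Di, and Kim reconstruct X-ray fluorescence (XRF) images and one X-ray transmission (XRT) image by nonnegative least squares. They constrain the XRT image to be a combination of the XRF images, with coefficients $c_i$ of sum at most one. We determine how much this constraint can help or hurt relative to separate reconstruction. We consider exact minimizers, positive coefficients, a common system matrix, and white Gaussian noise of a common level. For mean squared error in projection space and at least two XRF images, we characterize the closure of the set of attainable error vectors. The constraint multiplies the total XRF error by a factor between $1/2$ and $5/4$, and neither constant can be improved uniformly in $c$. It multiplies the total error of all images by at most $1+\|c\|^2$, which is sharp for every such $c$. In image space, for injective matrices of condition number $\kappa$, the largest XRF gain and loss are both of order $\kappa^2$. The extremal examples are discrete Radon transforms with specially chosen pixel sets and beamlets.

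## 1. Introduction

Tomographic data are often too noisy or too sparse to determine an image accurately, and a second modality is a natural source of additional information. XRF tomography measures the density of each chemical element in a sample, while XRT tomography measures its attenuation. The attenuation is a known linear combination of the densities, so the two reconstruction problems can be coupled [6].

Byeon, Ryu, Di, and Kim [4] impose this relation as a constraint in a nonnegative least squares model, which they solve with their federated algorithm `FIRM`. In all of their experiments, the joint model gives better images than individual image reconstruction (IIR). This raises two questions: how large can the improvement be, and is an improvement guaranteed? We answer both for the exact minimizers of the two models. In particular, we show that the constraint can make every modality worse, even though the true object satisfies it.

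### 1.1. Problem statement

Let $N=k+1\ge2$. Modalities $1,\dots,k$ are XRF and modality $N$ is XRT. Throughout, $c\in\mathbb R^k$ satisfies $c_i>0$ and $\sum_i c_i\le1$. (An element with $c_i=0$ decouples from the others.) Given $A\in\mathbb R^{m\times n}$ and data $b_1,\dots,b_N$, the joint and IIR estimators of [4] are

$$
\hat w^{J}\in\arg\min_{w\in\mathcal W}\sum_{i=1}^N\|Aw_i-b_i\|^2,\qquad
\mathcal W:=\Big\{w\in\mathbb R^{Nn}_+ : w_N=\sum_{i=1}^{k}c_iw_i\Big\},
\tag{1.1}
$$

$$
\hat w^{I}_i\in\arg\min_{w_i\in\mathbb R^n_+}\|Aw_i-b_i\|^2,\qquad i=1,\dots,N.
\tag{1.2}
$$

We seek the best comparisons between their mean squared errors that hold for every matrix, object, and noise level.

### 1.2. Related literature

The evidence in [4, 6] that joint XRF and XRT inversion improves accuracy is numerical. Convergence theory for coupled variational regularization is developed in [8]. A different failure of multimodality, caused by the training dynamics of neural networks, is proved in [9].

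After multiplication by $A$, the estimators (1.1) and (1.2) are projections onto two nested convex sets. As the noise vanishes, the risk of such a projection is governed by the statistical dimension of a tangent cone [11], which is monotone under inclusion [2]. In that limit the constraint cannot increase the total risk to leading order. Amelunxen, Lotz, and Walvin [3] show that an injective linear map changes the statistical dimension by at most its squared condition number. This yields the vanishing-noise limit of inequality (3.7) below. We prove that inequality at every noise level and show that it is then sharp.

At positive noise levels, Al-Ghattas [1] gives nested compact convex sets for which the smaller set has the larger risk. It is also known that restrictions can worsen the estimation of particular linear functionals [7]. These examples do not have the structure of (1.1). To our knowledge, neither a risk reversal nor sharp risk comparisons were known for that model.

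Our main construction uses the principle that a constrained least squares estimator is biased toward regions of large local Gaussian width; see Chatterjee [5] and Kur, Putterman, and Rakhlin [10]. Its way of using nonnegativity resembles the self-regularization mechanism of Slawski and Hein [12]. Describing worst cases by inequalities on a Gram matrix follows the approach of performance estimation [13]. Our proofs do not rely on results from these papers.

### 1.3. Contributions

All results assume a common matrix $A$ and independent white Gaussian noise of a common level. The first three concern the error in projection space, and their exactness and existence claims require $k\ge2$.

- *Attainable risks.* We characterize the closure of the set of attainable risk vectors by $k$ quadratic inequalities (Theorem 3.4).
- *Largest gain.* The constraint divides the total XRF risk by at most an explicit number $\Gamma(c)\le2$, which is sharp for every $c$ (Theorem 3.6).
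- *Largest loss.* The constraint multiplies the total risk by at most $1+\|c\|^2$, which is sharp for every $c$. It multiplies the total XRF risk by at most $5/4$, which is sharp for $c=(1/2,1/2)$. All $N$ risks can increase at once (Theorem 3.6).
- *Image error.* For injective $A$ with condition number $\kappa$, the largest XRF gain and loss in image space are both of order $\kappa^2$ (Theorem 4.3).

The extremal instances use specially chosen pixel sets and beamlets. They do not contradict the experiments in [4], which use a full grid and stop the iterations early on noisy data.

### 1.4. Notation and organization of the paper

We write $[k]=\{1,\dots,k\}$, $\mathbf u_i$ for the $i$th unit vector of $\mathbb R^k$, $(\cdot)_+$ for the componentwise positive part, and $\mathcal P_T$ for the projection onto $T$. Norms are Euclidean for vectors and spectral for matrices. We set
$$
q:=\|c\|^2,\qquad \alpha_i:=\sqrt{1+c_i^2},\qquad \Sigma:=I+cc^\top .
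$$
For a tuple $y=(y_1,\dots,y_k)$ of vectors, $\|y\|^2:=\sum_i\|y_i\|^2$ and $\|y\|_\Sigma^2:=\|y\|^2+\|\sum_ic_iy_i\|^2$. The letter $C$ denotes positive constants that may change from line to line and never depend on the size parameter $d$ of a construction.

Section 2 specifies the statistical model. Sections 3 and 4 treat the projection risk and the image risk, and §5 concludes. Three technical arguments are in the appendices.

## 2. Mathematical Model

An *instance* consists of a matrix $A$, a true object $w^\circ\in\mathcal W$, and a noise level $s>0$. As in the experiments of [4], the data are
$$
b_i=Aw_i^\circ+s\xi_i,\qquad i\in[N],
$$
where the $\xi_i$ are independent standard Gaussian vectors. For $\bullet\in\{J,I\}$, the *projection risk* and the *image risk* of modality $i$ are
$$
R_i^\bullet:=\mathbb E\|A(\hat w_i^\bullet-w_i^\circ)\|^2,\qquad
\bar R_i^\bullet:=\mathbb E\|\hat w_i^\bullet-w_i^\circ\|^2 .
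$$
The first is well defined for every $A$, because the fitted values are unique. We use the second only when $A$ is injective. The subscript $\mathrm{XRF}$ denotes a sum over $i\in[k]$, and the subscript $\mathrm{all}$ a sum over $i\in[N]$.

We call an instance *tomographic* if the entries of $A$ are the intersection lengths of a finite list of lines (beamlets) with a finite set of pixels of the unit grid. The pixel set need not be a rectangle, and beamlets may be repeated. It is a *two-angle instance* if all beamlets are horizontal or vertical.

Define the polyhedra $T_i:=A(\mathbb R^n_+-w_i^\circ)$, $i\in[N]$. The IIR error $A(\hat w_i^I-w_i^\circ)$ equals $\mathcal P_{T_i}(s\xi_i)$. In (1.1), the constraint $w_N\ge0$ is redundant. Eliminating $w_N$ and expanding the squares shows that the joint errors $e_i:=A(\hat w_i^J-w_i^\circ)$, $i\in[k]$, maximize

$$
H(y):=s\sum_{i=1}^k\langle g_i,y_i\rangle-\tfrac12\|y\|_\Sigma^2
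\quad\text{over } y\in T_1\times\dots\times T_k,\qquad g_i:=\xi_i+c_i\xi_N .
\tag{2.1}
$$

The joint XRT error is $\sum_ic_ie_i$. Each IIR problem has the same form with a single image and with $\Sigma$ and $\alpha_i$ replaced by $1$.

**Remark 2.1.** Without nonnegativity, (2.1) is solved by a linear map. For $A\neq0$ one finds $R^J_{\mathrm{XRF}}/R^I_{\mathrm{XRF}}=\operatorname{tr}(\Sigma^{-1})/k=1-q/(k(1+q))$. Every other value of this ratio is therefore due to nonnegativity.

## 3. Effect of Multimodality on the Projection Risk

We derive necessary conditions on the risks in §3.1 and show that they are sufficient in §3.2. We extract the sharp constants in §3.3.

### 3.1. Relation of the joint model to the IIR model

**Definition 3.1.** A *configuration* is a family $(e_i,f_i)_{i\in[k]}$ of vectors in a Euclidean space such that, with $v:=\sum_ic_ie_i$,

$$
\langle f_i-e_i,\ \alpha_if_i-e_i-c_iv\rangle\le0,\qquad i\in[k].
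\tag{3.1}
$$

Let $\mathcal R(c)\subset\mathbb R^{2N}$ be the set of all vectors
$$
\big(\|e_1\|^2,\dots,\|e_k\|^2,\|v\|^2;\ \|f_1\|^2,\dots,\|f_k\|^2,\varrho\big)
$$
obtained from a configuration and a number $\varrho\ge0$.

Put $h_i:=(e_i+c_iv)/\alpha_i$. Condition (3.1) says that $f_i$ lies in the ball that has the segment $[e_i,h_i]$ as a diameter. The condition is linear in the Gram matrix of the $2k$ vectors, so optimizing over $\mathcal R(c)$ is a semidefinite program of order $2k$. The set $\mathcal R(c)$ is closed, because positive semidefinite matrices with bounded diagonal form a compact set.

**Proposition 3.2.** *For every instance, the risk vector $(R^J_1,\dots,R^J_N;R^I_1,\dots,R^I_N)$ belongs to $\mathcal R(c)$.*

*Proof.* We evaluate the two estimators on different but coupled noise. Let $e$ maximize (2.1), and put $f_i:=\mathcal P_{T_i}(sg_i/\alpha_i)$. Since $g_i/\alpha_i$ is standard Gaussian, $\mathbb E\|f_i\|^2=R_i^I$. The optimality conditions of the two problems are
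$$
\langle sg_i-e_i-c_iv,\ y-e_i\rangle\le0,\qquad
\langle sg_i-\alpha_if_i,\ y-f_i\rangle\le0\qquad\text{for all }y\in T_i .
$$
Take $y=f_i$ in the first and $y=e_i$ in the second, and add. The noise cancels, so (3.1) holds for every realization.

Taking expectations gives (3.1) in the Hilbert space of square-integrable random vectors. The span of the $e_i$ and $f_i$ in that space is the required Euclidean space. ∎

### 3.2. Construction of extremal instances

To prove the converse, we build instances whose errors are almost deterministic. The mechanism is the following. Among many empty pixels, one has unusually large noise, and least squares is rewarded for moving mass into it. Strongly weighted rows transmit this displacement to the rest of the image. In the joint model the relevant noise is $g_i$, so the reward is larger by the factor $\alpha_i$.

A *slider* is a quadruple $(z,\phi,\tau,\tau')$ consisting of a direction $z\in\mathbb R^r$, a force $\phi\ge0$, and two vectors $\tau,\tau'\in\mathbb R^k_+$. Set $\tau_N:=c^\top\tau$ and $\tau_N':=c^\top\tau'$. The *capacity* of the slider for modality $i\in[N]$ is $\ell_i:=\min\{\tau_i,\tau_i'\}$.

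Fix finitely many sliders, indexed by $\sigma$. For $d\ge3$, we define an instance with noise level $s=(\log d)^{-1/4}$. Each slider has its own pixels $V_1,\dots,V_d,X_1,\dots,X_4$. In image $i$, the true values are $\tau_i$ at $X_1$, $\tau_i'$ at $X_3$, and zero elsewhere. We identify a pixel with its value and abbreviate $X_0:=V_1+\dots+V_d$. The rows of $A$ are the following linear forms, all with nonnegative coefficients:

- for each slider, four *stiff* rows $s^{-1}(X_{l-1}+X_l)$, $l\in[4]$;
- for each slider, $d$ *soft* rows $(\phi s/\sqrt2)\,V_j$, $j\in[d]$;
- $r$ *shared* rows, the components of $\sum_\sigma\big[(-z_\sigma)_+X_{3,\sigma}+(z_\sigma)_+X_{4,\sigma}\big]$.

For variables $0\le\theta_{i\sigma}\le\ell_{i\sigma}$, put $x_i(\theta):=\sum_\sigma\theta_{i\sigma}z_\sigma$ and $x:=(x_1,\dots,x_k)$. Consider the concave programs

$$
\max_\theta\ \Psi(\theta):=\sum_{i\in[k]}\sum_\sigma\alpha_i\phi_\sigma\theta_{i\sigma}-\tfrac12\|x(\theta)\|_\Sigma^2,
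\tag{3.2}
$$

$$
\max_\theta\ \sum_\sigma\phi_\sigma\theta_{i\sigma}-\tfrac12\|x_i(\theta)\|^2,\qquad i\in[N].
\tag{3.3}
$$

By strict concavity in $x$, the optimal vectors $x^J$ of (3.2) and $x_i^I$ of (3.3) are unique.

**Lemma 3.3.** *As $d\to\infty$, we have $R_i^J\to\|x_i^J\|^2$ for $i\in[k]$, $R_N^J\to\|\sum_ic_ix_i^J\|^2$, and $R_i^I\to\|x_i^I\|^2$ for $i\in[N]$.*

*Proof.* We treat (2.1). The same argument applies to each IIR problem.

Let $M_{i\sigma}$ be the largest entry of $g_i$ on the soft rows of $\sigma$, divided by $\sqrt{2\log d}$. The maximum of $d$ independent standard Gaussians has mean $(1+o(1))\sqrt{2\log d}$ and variance at most one. Hence $M_{i\sigma}\to\alpha_i$ in $L^2$. Let $Z$ be the norm of the restriction of $(g_1,\dots,g_k)$ to the stiff and shared rows, whose number does not depend on $d$. Then
$$
\Delta:=s(1+Z)+\max_{i,\sigma}|M_{i\sigma}-\alpha_i|\ \longrightarrow\ 0\quad\text{in }L^2 .
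$$

Let $e^{\rm sh}$ be the restriction of the joint error $e$ to the shared rows, and let $\rho$ be the norm of its restriction to all other rows. Fix an image $i$ and a slider $\sigma$, and let $D_l$ be the estimated value of $X_l$ minus its true value. The stiff rows give $|D_{l-1}+D_l|\le s\rho$, so
$$
|D_l-(-1)^lD_0|\le4s\rho,\qquad l\in[4].
$$
Nonnegativity gives $D_0\ge0$, $D_1\ge-\tau_i$, and $D_3\ge-\tau_i'$. Thus $\hat\theta_{i\sigma}:=\min\{D_0,\ell_{i\sigma}\}$ is feasible and satisfies $0\le D_0-\hat\theta_{i\sigma}\le4s\rho$. It follows that

$$
\|e^{\rm sh}-x(\hat\theta)\|\le Cs\rho .
\tag{3.4}
$$

We now bound $H(e)$ from above. For image $i$, the soft rows of $\sigma$ contribute to the linear term at most
$$
\phi_\sigma M_{i\sigma}D_0\le\alpha_i\phi_\sigma\hat\theta_{i\sigma}+C\Delta(1+\rho).
$$
The other rows contribute at most $sZ(\|e^{\rm sh}\|+\rho)\le C\Delta(1+\rho)$. By (3.4) and convexity,
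$$
\|e\|_\Sigma^2\ge\|e^{\rm sh}\|_\Sigma^2+\rho^2\ge\|x(\hat\theta)\|_\Sigma^2-Cs\rho+\rho^2 .
$$
Therefore
$$
H(e)\le\Psi(\hat\theta)+C\Delta(1+\rho)-\tfrac12\rho^2 .
$$

For a lower bound, let $\theta^*$ solve (3.2). In image $i$ and slider $\sigma$, put the mass $\theta^*_{i\sigma}$ on a pixel $V_j$ attaining $M_{i\sigma}$, and set $D_l=(-1)^l\theta^*_{i\sigma}$. These images are nonnegative. Their error is zero on the stiff rows, has norm at most $Cs$ on the soft rows, and equals $x^J$ on the shared rows. Hence $H(e)\ge\Psi(\theta^*)-C\Delta$.

Finally, optimality of $\theta^*$ gives $\Psi(\theta^*)-\Psi(\hat\theta)\ge\frac12\|x(\hat\theta)-x^J\|^2$. Combining the three inequalities yields
$$
\rho^2+\|x(\hat\theta)-x^J\|^2\le C\Delta(1+\rho).
$$
The left side is therefore at most $C(\Delta+\Delta^2)$, whose expectation tends to zero. Together with (3.4), this shows that $\rho\to0$ and $e^{\rm sh}\to x^J$ in $L^2$. ∎

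**Theorem 3.4.** *Let $k\ge2$. The closure of the set of risk vectors of all instances is $\mathcal R(c)$. The same holds if $A$ is required to be entrywise nonnegative. Every point given by a one-dimensional configuration with $\varrho=0$ is a limit of risk vectors of two-angle instances.*

*Proof.* By Proposition 3.2 and closedness, it suffices to approximate a given point of $\mathcal R(c)$. Let its configuration lie in $\mathbb R^r$. Condition (3.1) can be written as

$$
\langle h_i,e_i-f_i\rangle\le\pi_i:=\langle f_i,e_i-f_i\rangle .
\tag{3.5}
$$

*The XRF sliders.* For each $i\in[k]$, take two sliders with $\tau=\tau'=\mathbf u_i$. Their capacity is $1$ for modality $i$, $0$ for the other XRF modalities, and $c_i$ for XRT. With $\Phi$ a large constant, choose their directions and forces as in the table. The last two columns give the claimed optimal values of their two variables.

| | first $(z,\phi)$ | second $(z,\phi)$ | in (3.2) | in (3.3) |
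|---|---|---|---|---|
| $\pi_i\ge0$ | $(f_i,\Phi)$ | $(e_i-f_i,\ \pi_i)$ | $(1,1)$ | $(1,0)$ |
| $\pi_i<0$ | $(e_i,\Phi)$ | $(f_i-e_i,\ -\pi_i)$ | $(1,0)$ | $(1,1)$ |

At these values, $x_i=e_i$ in (3.2) and $x_i=f_i$ in (3.3). The partial derivative with respect to a slider variable is $\alpha_i(\phi-\langle h_i,z\rangle)$ in (3.2) and $\phi-\langle f_i,z\rangle$ in (3.3).

For the first slider, both derivatives are positive when $\Phi$ is large. For the second, the derivative in (3.3) is zero. By (3.5), its derivative in (3.2) is nonnegative in the first row of the table and nonpositive in the second. The optimality conditions hold, so $x_i^J=e_i$ and $x_i^I=f_i$.

*The XRT sliders.* A slider with $\tau=\mathbf u_1/c_1$ and $\tau'=\mathbf u_2/c_2$ has capacity $0$ for every XRF modality and $1$ for XRT. It affects only problem (3.3) with $i=N$.

Add one such slider with force $0$ and direction $-\sum_\sigma\ell_{N\sigma}z_\sigma$, where the sum runs over the previous sliders. Setting every XRT variable to its capacity then maximizes the linear term and makes $x_N=0$. Thus $x_N^I=0$. If $\varrho>0$, add a second such slider with force $\varrho$ and a direction of length $\sqrt\varrho$ along a new coordinate. Its optimal variable is $1$, so $\|x_N^I\|^2=\varrho$. Lemma 3.3 now proves the first two assertions.

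*Two-angle geometry.* Let $r=1$ and $\varrho=0$. Discard the sliders with $z=0$. If $z<0$, delete $X_4$ and the fourth stiff row, which does not affect the proof of Lemma 3.3. Divide the columns of each slider by $|z|$ and multiply its true values by $|z|$. This leaves the sets $T_i$ unchanged.

Every row is now a nonnegative weight times a $0/1$ vector. If soft rows of weight zero are retained, every pixel belongs to exactly two rows. The graph with the rows as vertices and the pixels as edges is a tree, and hence bipartite. Assign distinct horizontal lines through pixel centers to one class and distinct vertical ones to the other. Place each pixel at the crossing of its two lines. Each line then meets exactly the pixels of its row, with intersection length one.

It remains to produce the weights. Lemma 3.3 is unaffected if the stiff and soft weights of each slider are multiplied by factors in $[1,1+s]$. We may therefore assume that all squared weights are rational. Multiplying $A$ by a constant and dividing $w^\circ$ by it, we may assume that they are integers. The risks depend on $A$ only through $A^\top A$, so a row of weight $\sqrt\nu$ can be replaced by $\nu$ copies of its beamlet. ∎

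### 3.3. Sharp bounds

The next lemma converts (3.1) into inequalities that can be summed over $i$. Its proof is in Appendix A.

**Lemma 3.5.** *Suppose that (3.1) holds, $\mu>0$, and $\mu c_i^2\le2\lambda-1$. Then*
$$
\|e_i\|^2+2\lambda c_i\langle e_i,v\rangle-\mu c_i^2\|v\|^2\le\Big(1+\frac{\lambda^2}{\mu}\Big)\|f_i\|^2 .
$$

Let $\Gamma(c)$ be the unique solution $\Gamma>1$ of

$$
(2+q)\sum_{i=1}^k\frac{c_i^2}{\Gamma(1+c_i^2)-1}=1 .
\tag{3.6}
$$

It exists because the left side decreases from $k(2+q)$ to $0$ on $[1,\infty)$.

**Theorem 3.6.** *Every instance satisfies the following.*

(i) *$R^I_{\mathrm{XRF}}\le\Gamma(c)\,R^J_{\mathrm{XRF}}$, and $1+\max_ic_i^2\le\Gamma(c)\le2$.*

(ii) *The total risk obeys*

$$
R^J_{\mathrm{all}}\le(1+\|c\|^2)\,R^I_{\mathrm{XRF}}\le(1+\|c\|^2)\,R^I_{\mathrm{all}} .
\tag{3.7}
$$

(iii) *$R^J_{\mathrm{XRF}}\le\frac54R^I_{\mathrm{XRF}}$.*

*Now let $k\ge2$, and take suprema over two-angle instances. For every $c$,*
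$$
\sup\frac{R^I_{\mathrm{XRF}}}{R^J_{\mathrm{XRF}}}=\Gamma(c),\qquad
\sup\frac{R^J_{\mathrm{all}}}{R^I_{\mathrm{all}}}=1+\|c\|^2,
$$
*and some two-angle instance has $R_i^J>R_i^I$ for all $i\in[N]$. For $c=(1/2,1/2)$, we have $\sup R^J_{\mathrm{XRF}}/R^I_{\mathrm{XRF}}=5/4$.*

*Proof.* By Proposition 3.2, it suffices to prove the inequalities for configurations.

(i) Let $\Lambda:=\operatorname{diag}(\alpha_i)$ and $S:=\Lambda^{-1}\Sigma$, so that $h_i=\sum_jS_{ij}e_j$. Both $S+I$ and $S-I$ are entrywise nonnegative, because $S_{ii}=\alpha_i\ge1$. The ball condition and the triangle inequality give
$$
\|f_i\|\le\tfrac12\|h_i+e_i\|+\tfrac12\|h_i-e_i\|\le\sum_jS_{ij}\|e_j\| .
$$
Hence $\|f\|^2\le\|S\|^2\|e\|^2$. Also $\|S\|^2\ge\max_iS_{ii}^2=1+\max_ic_i^2$.

Since $\Sigma^2=I+(2+q)cc^\top$, the inequality $SS^\top\preceq\Gamma I$ is equivalent to
$$
(2+q)cc^\top\preceq\Gamma\Lambda^2-I .
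$$
For $\Gamma\ge1$, this holds exactly when the left side of (3.6) is at most one. Thus $\|S\|^2=\Gamma(c)$.

The function $x\mapsto x/(1+2x^2)$ is concave on $[0,1]$. Apply Jensen's inequality with weight $c_i$ at the point $c_i$ and the remaining weight at $0$. At $\Gamma=2$, the left side of (3.6) is then at most
$$
\frac{(2+q)q}{1+2q^2}=1-\frac{(1-q)^2}{1+2q^2}\le1 .
$$
So $\Gamma(c)\le2$.

(ii) Apply Lemma 3.5 with $\lambda=1$ and $\mu=1/q$, and sum over $i$. This gives $\|e\|^2+\|v\|^2\le(1+q)\|f\|^2$.

(iii) Suppose that $\max_ic_i\le1/2$, so that $q\le1/2$. Summing Lemma 3.5 with $\lambda=1$ and $\mu=4$ gives
$$
\|e\|^2+(2-4q)\|v\|^2\le\tfrac54\|f\|^2,
$$
which proves the claim. The case $\max_ic_i>1/2$ is treated in Appendix B.

For the remaining assertions, we apply Theorem 3.4 with $\varrho=0$. For every $e\in\mathbb R^k$, both $f=e$ and $f=Se$ define one-dimensional configurations.

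- Taking $e$ to be a top right singular vector of $S$ and $f=Se$ gives $\|f\|^2/\|e\|^2=\Gamma(c)$.
- Taking $e=f=c$ gives $(\|e\|^2+v^2)/\|f\|^2=1+q$.
- Take $e$ with nonzero entries and $c^\top e=0$, and let $f=Se$. Then $e_i^2=(1+c_i^2)f_i^2$ for all $i$, which gives the ratio $5/4$ when $c=(1/2,1/2)$.

In the last example, perturb $e$ slightly so that $v\ne0$, keeping $f=Se$. The inequalities $e_i^2>f_i^2$ persist, and $v^2>0=\varrho$. Every instance with a sufficiently close risk vector has $R_i^J>R_i^I$ for all $i\in[N]$. ∎

**Remark 3.7.** By (i), $\Gamma(c)\to2$ as $c_1\to1$. Thus $[1/2,5/4]$ is the smallest closed interval containing every ratio $R^J_{\mathrm{XRF}}/R^I_{\mathrm{XRF}}$. For the coefficients $c=(0.1,0.6,0.3)$ used in [4], substitution in (3.6) gives $1.67<\Gamma(c)<1.68$. With these coefficients, the constraint lowers the root mean square XRF projection error by less than 23% on every instance. The sharp bound on the factor by which it raises the total projection risk is $1.46$.

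**Remark 3.8.** The inequalities of Theorem 3.6 persist under convex regularization of the XRF images, such as Tikhonov or total variation penalties. Add a convex penalty $\Omega_i(w_i)$ to (1.2) and $\sum_{i\in[k]}\alpha_i\Omega_i(w_i)$ to (1.1), and assume that minimizers exist and the risks are finite. With the coupling in Proposition 3.2, monotonicity of the subdifferential again gives (3.1).

## 4. Effect of Multimodality on the Image Risk

The experiments in [4] measure the distance to the true image. For injective $A$, Theorem 3.6 transfers to this error at the cost of a factor $\kappa^2$, where $\kappa$ is the ratio of the extreme singular values of $A$. We show that this factor is necessary in both directions.

We begin with a one-pixel problem: $A=[1]$, $s=1$, and true XRF values $t\mathbf u_1$ with $t\ge0$. Let $e(t)\in\mathbb R^k$ be the joint error and $f_i(t)$ the IIR errors. Define the mean gradients
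$$
\psi_i^J(t):=\mathbb E\,(\Sigma e(t)-g)_i\quad(i\in[k]),\qquad
\psi_i^I(t):=\mathbb E\,(f_i(t)-\xi_i)\quad(i\in[N]).
$$
Given finitely many points $t_l\ge0$ and nonzero reals $\nu_l$, write $\bar\psi_i^\bullet:=\sum_l\nu_l\psi_i^\bullet(t_l)$.

**Lemma 4.1.** *Each of the following holds for some choice of $(t_l,\nu_l)$:*

(a) *$\bar\psi_i^I=0$ for all $i\in[N]$, and $\bar\psi_1^J=-1$;*

(b) *$\bar\psi_i^J=0$ for all $i\in[k]$, and $\bar\psi_1^I=-1$.*

*Proof.* By linear algebra, it suffices to show that $\psi_1^J$ is not in the span of the $\psi_i^I$, and that $\psi_1^I$ is not in the span of the $\psi_i^J$.

Let $\psi(t):=\mathbb E(-\xi_1-t)_+$, so that $\psi(t)=e^{-(1+o(1))t^2/2}$ as $t\to\infty$. We have $\psi_1^I(t)=\psi(t)$ and $\psi_N^I(t)=\psi(c_1t)$, and the other $\psi_i^I$ are constant. Since $c_1\le1$, no nonzero function in their span is $o(\psi(t))$.

Let $e(\infty)$ be the joint error when the sign constraint on the first image is removed. Projections are nonexpansive, so $\|e(t)\|_\Sigma\le\|\xi\|$ for all $t\le\infty$, where $\xi=(\xi_1,\dots,\xi_N)$. In particular,
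$$
|e_1(\infty)|\le\omega\|\xi\|,\qquad \omega^2:=(\Sigma^{-1})_{11}=1-\frac{c_1^2}{1+q}<1 .
$$
Thus $e(t)=e(\infty)$ whenever $\omega\|\xi\|\le t$, and
$$
|\psi_i^J(t)-\psi_i^J(\infty)|\le C\,\mathbb E\big[\|\xi\|\,\mathbf 1\{\|\xi\|>t/\omega\}\big]=o(\psi(t)).
$$
Every combination of the $\psi_i^J$ is therefore a constant plus $o(\psi(t))$, so it cannot equal $\psi$. This proves (b).

Moreover, $\psi_1^J(\infty)=0$ by stationarity, so $\psi_1^J=o(\psi)$. This function is not zero: the vector $\Sigma e(0)-g$ is always nonnegative, and it equals $-g$ on the event $\{g<0\}$. This proves (a). ∎

The next lemma, proved in Appendix C, supplies the geometry.

**Lemma 4.2.** *Let a matrix have entries in $[0,1]$ and one or two nonzero entries in each row. Then it is the matrix of intersection lengths of a list of lines with a set of pixels of the unit grid.*

**Theorem 4.3.** *Every instance with injective $A$ satisfies*
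$$
\bar R^J_{\mathrm{all}}\le(1+\|c\|^2)\,\kappa^2\,\bar R^I_{\mathrm{XRF}},\qquad
\bar R^I_{\mathrm{XRF}}\le\Gamma(c)\,\kappa^2\,\bar R^J_{\mathrm{XRF}} .
$$
*Conversely, there is a constant $C$, depending only on $c$, with the following property. For every integer $d\ge1$, there are two tomographic instances, each with injective $A$, at most $Cd$ pixels, and $\kappa^2\le Cd$, that satisfy respectively*
$$
\text{(a)}\quad \bar R^J_{\mathrm{XRF}}\ge\frac dC\,\bar R^I_{\mathrm{all}},\qquad\qquad
\text{(b)}\quad \bar R^I_{\mathrm{XRF}}\ge\frac dC\,\bar R^J_{\mathrm{all}} .
$$

*Proof.* The upper bounds follow from Theorem 3.6 and
$$
\lambda_{\min}(A^\top A)\,\bar R_i^\bullet\le R_i^\bullet\le\lambda_{\max}(A^\top A)\,\bar R_i^\bullet .
$$

*The instance.* Take $(t_l,\nu_l)$ from the corresponding part of Lemma 4.1, and let $s=1$. We first define a matrix $A_0$. There is a central pixel $U$, with true value zero in every image, and a row equal to $U$. For each $l$, add $d$ copies of the following block, each with its own pixels.

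- If $\nu_l>0$, the block has one pixel $P$ and the row $P+\nu_lU/\sqrt d$.
- If $\nu_l<0$, it has two pixels $P,Q$ and the rows $\sqrt2P+Q$ and $Q+\sqrt2|\nu_l|U/\sqrt d$.

The true XRF values are $t_l\mathbf u_1$ at $P$ and $(B,\dots,B)$ at $Q$.

The matrix $A_0$ is square and block triangular. Its diagonal blocks are invertible and take finitely many values, and the column of $U$ has bounded norm. Hence $\|A_0\|\le C$ and $\|A_0^{-1}\|\le C$. For either estimator, the norm of the projection error is at most that of the noise, so the total image risk is at most $Cd$.

The same pathwise bound is uniform in $B$. By dominated convergence, as $B\to\infty$ with $d$ fixed, the risk at each pixel converges to its value when the sign constraints at the pixels $Q$ are removed. It suffices to analyze that problem and then choose $B$ large.

*The central pixel.* In a block with $\nu_l<0$, replace the two rows by their difference and their sum, each divided by $\sqrt2$. This preserves the law of the noise. The difference row is $P+\nu_lU/\sqrt d$. The sum row is the only row containing the free variable $Q$, so minimizing over $Q$ turns its contribution into a constant.

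Now minimize over the pixels $P$ as well. The joint estimate $\hat y\in\mathbb R^k_+$ of the XRF values at $U$ then minimizes
$$
G(y)=\tfrac12y^\top\Sigma y-g_0^\top y+\sum_l\sum_{j=1}^d\varphi_{lj}(\nu_ly/\sqrt d),
$$
$$
\varphi_{lj}(\zeta):=\min_{p\ge-t_l\mathbf u_1}\ \tfrac12(p+\zeta)^\top\Sigma(p+\zeta)-g_{lj}^\top(p+\zeta),
$$
where $g_0$ and the $g_{lj}$ are independent with law $\mathcal N(0,\Sigma)$.

Up to a constant, $\varphi_{lj}(\zeta)$ is half the squared $\Sigma$-distance from $\Sigma^{-1}g_{lj}-\zeta$ to a convex set. It is therefore convex with a $\|\Sigma\|$-Lipschitz gradient, and $\nabla\varphi_{lj}(0)$ has the law of $\Sigma e(t_l)-g$. Consequently $G$ is $1$-strongly convex, $\nabla G$ is $C$-Lipschitz, and

$$
\mathbb E\nabla G(0)=\sqrt d\,\bar\psi^J,\qquad
\mathbb E\|\nabla G(0)-\sqrt d\,\bar\psi^J\|^2\le C .
\tag{4.1}
$$

The optimality conditions are $\nabla G(\hat y)\ge0$ and $\langle\nabla G(\hat y),\hat y\rangle=0$. They imply

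$$
C^{-1}\|(-\nabla G(0))_+\|\le\|\hat y\|\le\|\nabla G(0)\| .
\tag{4.2}
$$

The first inequality follows from $-\nabla G(0)\le\nabla G(\hat y)-\nabla G(0)$. The second follows from $\|\hat y\|^2\le\langle\nabla G(\hat y)-\nabla G(0),\hat y\rangle=-\langle\nabla G(0),\hat y\rangle$.

By (4.1) and (4.2), $\mathbb E\|\hat y\|^2\le C$ if $\bar\psi^J=0$. If $\bar\psi_1^J=-1$, Jensen's inequality gives $\mathbb E\|\hat y\|^2\ge d/C$. The joint XRT estimate at $U$ is $c^\top\hat y$. The same argument applies to each IIR problem, with $\bar\psi_i^I$ in place of $\bar\psi^J$.

*Rescaling.* Obtain $A$ from $A_0$ by dividing the column of $U$ by $\sqrt d$. Then $\kappa^2\le Cd$. All estimates at $U$ are multiplied by $\sqrt d$, and the other estimates are unchanged. In case (a), we obtain
$$
\bar R^I_{\mathrm{all}}\le Cd,\qquad \bar R^J_{\mathrm{XRF}}\ge d^2/C .
$$
In case (b), the same bounds hold with $I$ and $J$ exchanged.

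Finally, multiply $A$ and $s$ by a common small factor, which leaves the estimators unchanged. Lemma 4.2 shows that the resulting instance is tomographic. ∎

## 5. Conclusions

We determined the extreme effects of the multimodality constraint of [4] on exact least squares reconstruction, for a common system matrix and white Gaussian noise of a common level. In projection space, the total XRF risk of the joint model lies between $1/2$ and $5/4$ times that of IIR. With at least two elements, the total risk can increase by a factor arbitrarily close to $1+\|c\|^2$ and by no more. In image space, the largest XRF gain and loss are of order $\kappa^2$. The improvement observed in [4] therefore cannot be extended to a guarantee for the minimizers of (1.1) on all tomographic instances.

Our upper bounds apply to the parallel-beam geometry of [4], with injectivity required for those on the image risk. We have not shown that they are sharp for that particular geometry. Two other cases remain open: early-stopped iterates of `FIRM`, and modalities that use different system matrices. The coupling of Proposition 3.2 does not apply directly to either.

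## Appendix A. Proof of Lemma 3.5

We drop the index $i$ and put $y:=c_iv$. Choose an orthonormal basis in which $\alpha f-e-y$ has at most one nonzero coordinate. Then (3.1) holds in each coordinate separately. The conclusion is additive over coordinates, so we may assume that $e,f,y$ are scalars. In that case $f$ lies between $e$ and $h=(e+y)/\alpha$, and we must bound
$$
L:=e^2+2\lambda ey-\mu y^2 .
$$

If $eh\le0$, then $e=-\theta y$ for some $\theta\in[0,1]$. Since $2\lambda\ge1$, we get $L=(\theta^2-2\lambda\theta-\mu)y^2\le0$.

Otherwise $f^2\ge\min\{e^2,h^2\}$. Maximizing $L$ over $y$ with $e$ fixed gives $L\le(1+\lambda^2/\mu)e^2$. Substituting $e=\alpha h-y$ and maximizing over $y$ with $h$ fixed gives
$$
L=\alpha^2h^2-2(1-\lambda)\alpha hy-(\mu+2\lambda-1)y^2
\le\frac{\alpha^2(\mu+\lambda^2)}{\mu+2\lambda-1}\,h^2
\le\Big(1+\frac{\lambda^2}\mu\Big)h^2 .
$$
The last step uses the hypothesis in the form $\mu\alpha^2\le\mu+2\lambda-1$. ∎

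## Appendix B. Proof of Theorem 3.6(iii) when a coefficient exceeds 1/2

If $k=1$, then $v=c_1e_1$, and part (ii) gives $\|e\|\le\|f\|$. Let $k\ge2$ and $\gamma:=c_1>1/2$. Define
$$
x:=1-\gamma\in(0,\tfrac12),\qquad p:=e_1,\qquad y:=\frac1x\sum_{j\ge2}c_je_j,
$$
$$
E:=\sum_{j\ge2}\|e_j\|^2,\qquad F:=\sum_{j\ge2}\|f_j\|^2 .
$$
Then $v=\gamma p+xy$. Since $\sum_{j\ge2}c_j^2\le x^2$, we also have $\|y\|^2\le E$.

Lemma 3.5 with $i=1$, $\lambda=1$, and $\mu=\gamma^{-2}$ gives

$$
\|p\|^2-\|f_1\|^2\le\frac{x^2}{1+\gamma^2}\|y\|^2 .
\tag{B.1}
$$

For $\beta>0$, put $a:=x^2(1+\beta)^2/(4\beta)$. Apply the lemma to each $j\ge2$ with $2\lambda=1+\beta$ and $\mu=\beta/x^2$. Summing gives
$$
E+(1+\beta)x\langle y,v\rangle-\beta\|v\|^2\le(1+a)F .
$$
Complete the square in $v$ and add (B.1). This yields

$$
\|e\|^2-\|f\|^2\le\frac a{1+a}\big(E-\|y\|^2\big)+K(p,y),
\tag{B.2}
$$

where
$$
K(p,y):=\frac{x^2}{1+\gamma^2}\|y\|^2+\frac\beta{1+a}\Big\|\gamma p-\frac{1-\beta}{2\beta}\,xy\Big\|^2 .
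$$

We claim that some $\beta>0$ satisfies

$$
K(p,y)\le\tfrac15\big(\|p\|^2+\|y\|^2\big)\quad\text{for all }p,y .
\tag{B.3}
$$

Set
$$
\delta:=\frac15-\frac{x^2}{1+\gamma^2}=\frac{2(1-2x)(1+x)}{5(1+\gamma^2)}>0,\qquad
Y:=\frac{x^2}4\Big(\frac1\delta-1\Big)=\frac{x^2(8-8x+9x^2)}{8(1-2x)(1+x)} .
$$
By the Cauchy–Schwarz inequality, (B.3) holds if
$$
\beta\Big(5\gamma^2+\frac{(1-\beta)^2x^2}{4\beta^2\delta}\Big)\le1+a .
$$
Since $a=x^2+x^2(1-\beta)^2/(4\beta)$, this condition is equivalent to
$$
5\gamma^2\beta+Y\frac{(1-\beta)^2}{\beta}\le1+x^2 .
$$
The minimum of the left side over $\beta>0$ is $2\sqrt{Y(Y+5\gamma^2)}-2Y$. It is at most $1+x^2$ exactly when
$$
4Y(5\gamma^2-1-x^2)\le(1+x^2)^2 .
$$
Now $5\gamma^2-1-x^2=2(1-2x)(2-x)$, so the last inequality follows from
$$
(1+x)(1+x^2)^2-x^2(8-8x+9x^2)(2-x)=(1-2x)(1+3x-8x^2+10x^3-5x^4)\ge0 .
$$
Here the second factor is positive on $[0,1/2]$, because $1+3x-8x^2\ge1-x$ and $10x^3\ge5x^4$. This proves (B.3).

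Finally, apply (B.3) to the scalars $y=1$ and $p=-x/\gamma$. We obtain
$$
\frac{\gamma^2}{1+\gamma^2}\,p^2+\frac a{1+a}\le\frac15p^2+\frac15 .
$$
Since $\gamma>1/2$, it follows that $a/(1+a)\le1/5$. Thus (B.2) and (B.3) give $\|e\|^2-\|f\|^2\le\frac15\|e\|^2$, which is the desired bound. ∎

## Appendix C. Proof of Lemma 4.2

Let the matrix have $n$ columns. For $j\in[n+1]$, take the unit pixel whose upper left corner is $o_j:=M(j,j^2)$. No three of these points are collinear. For a sufficiently large integer $M$, no line therefore meets three of the pixels.

For $\vartheta\in(0,\pi/2)$ and $\ell\in(0,1]$, consider the line at angle $\vartheta$ that cuts off the upper left corner of pixel $j$ along a chord of length $\ell$. Its offset along the normal $n_\vartheta=(-\sin\vartheta,\cos\vartheta)$ is
$$
\langle n_\vartheta,o_j\rangle-\ell\sin\vartheta\cos\vartheta .
$$

Suppose that a row has nonzero entries $\ell,\ell'$ in columns $j<j'$. The offset for $(j',\ell')$ minus the offset for $(j,\ell)$ is continuous in $\vartheta$. It tends to $M(j'^2-j^2)>0$ as $\vartheta\to0$ and to $-M(j'-j)<0$ as $\vartheta\to\pi/2$. The two lines therefore coincide at some angle, and this line realizes the row.

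For a row with one nonzero entry, use pixel $n+1$ as the second pixel. Then omit that pixel from the pixel set. ∎
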